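\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\Rcap}{R_{\mathrm{cap}}}
\newcommand{\Rknee}{R_{\mathrm{knee}}}
\newcommand{\knee}{\textsc{KneeMark}\xspace}
\newcommand{\arcmark}{\textsc{ArcMark}\xspace}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{\textsc{KneeMark: One Distortion-Free LLM Watermark\\
Within the Optimal Factor of Every Capacity}}
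\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distortion-free watermark hides a message in the output of a large language model (LLM) without changing the distribution of the text. Its capacity depends on the \emph{source}, that is, the law of the next-token distribution as seen by the decoder. Gilani et al.\ expressed the capacity as an optimization over samplers and solved it for one source, random pairs of tokens. For large vocabularies they obtained $\kappa=1-1/(2\ln 2)\approx0.2787$ bits per token. We prove that this number governs every source. We construct \knee, an explicit linear-time sampler that is given no information about the source and achieves at least a $\kappa$ fraction of the capacity of \emph{every} source, at every entropy and vocabulary size. No encoder that is not told the source can guarantee a larger fraction, even with feedback, and the fraction guaranteed by Gumbel-max sampling is zero. Our proof places the capacity of every source between $\kappa F$ and $F$, where $F$ has a closed form, and both constants are sharp. The previous general estimate had an additive error of one nat and gave no positive rate for low-entropy text. Some constant-factor loss is unavoidable in any efficient evaluation, since we also prove that the capacity is NP-hard to approximate within a fixed factor.
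\end{abstract}

% ============================================================
\section{Introduction}

Multi-bit watermarks let the provider of a large language model (LLM) record a user identifier or a model version inside generated text. A watermark is \emph{distortion-free} if, on average over a secret key, each token is drawn from the model's own prediction.

Gilani, Vithana, Long, Kosut, Sankar and Calmon~\cite{arcmark} identified the fundamental limit of this task. They model the next-token distribution as a random vector $Q$ that the watermarker sees and the decoder does not. We call the law of $Q$ the \emph{source}. They show that the capacity is the largest mutual information between key and token over all distortion-free samplers. They evaluate it when $Q$ is uniform on a random pair of tokens, and they prove that their scheme \arcmark attains it in that case. They leave open how to evaluate the capacity of realistic sources and how to design watermarks for them.

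There are two obstacles. The optimization maximizes a convex function over an enormous set. Moreover, the source is rarely known when the text is generated. It describes the \emph{decoder's} uncertainty, so it changes with the domain of the text and with any proxy model or prompt fragment that the decoder later obtains. We therefore ask:
\begin{enumerate}[label=\textbf{Q\arabic*)},leftmargin=*]
\item How accurately can the capacity of an arbitrary source be evaluated?
\item What fraction of the capacity can one fixed watermarker achieve on all sources at once?
\end{enumerate}
Both answers involve the constant
\begin{equation}\label{eq:kappa}
\kappa=1-\frac1{2\ln2}=0.27865\ldots,
\end{equation}
which appears in~\cite{arcmark} as the limiting capacity, in bits, of the pair source. That example turns out to be extremal among all sources.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
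\item We introduce \knee, a distortion-free sampler that achieves at least a $\kappa$ fraction of the capacity of every source. We deduce that a closed-form quantity $F$ satisfies $\kappa F\le\Rcap\le F$, with both constants sharp (Theorem~\ref{thm:main}).
\item We extend the guarantee to finite texts and to sources that depend arbitrarily on the preceding tokens (Theorem~\ref{thm:finite}).
\item We prove that $\kappa$ is the exact answer to Q2, also for adaptive encoders (Theorem~\ref{thm:opt}). Gumbel-max sampling guarantees no positive fraction (Proposition~\ref{prop:gumbel}).
\item We prove that the capacity has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Related Work}

\textbf{Zero-bit Watermarks.} Distortion-free sampling goes back to Aaronson's Gumbel-max watermark~\cite{aaronson} and to~\cite{kuditipudi}. We use Gumbel-max as a subroutine. Tsur et al.~\cite{heavywater} design watermarks for the worst low-entropy prediction. Lattimore~\cite{lattimore} proves that Gumbel-max is nearly optimal for a detector that does not know the model. Our benchmark is different: on each source separately, we compete with the best encoder and decoder built for that source.

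\textbf{Multi-bit Watermarks.} Work following~\cite{arcmark} studies non-causal knowledge of the predictions~\cite{covert}, feedback codes~\cite{feedback}, decoders that know the model~\cite{forensics}, and Gumbel-max codes with certified decoding~\cite{certmark}. We are not aware of an earlier watermark with a constant-factor guarantee on every source. From~\cite{arcmark} we take the channel model, the capacity of the pair source, and the idea of adding a random linear code to the key on a circle.

\textbf{Functional Representations.} A distortion-free sampler is a functional representation of the token given $Q$, so the closest earlier results come from channel simulation. The same optimization also measures utility under perfect privacy~\cite{zamani}. In our notation, Li and El Gamal~\cite[Prop.~1]{sfrl} proved $\Rcap\le F$. Hill et al.~\cite{hill} proved $\Rcap\ge F-1$ in nats. Li~\cite{li} and Flamich et al.~\cite{flamich} showed that the Poisson functional representation, which is Gumbel-max on a finite alphabet, attains this bound, and Li refined it. Since $F\le H(X|Q)$, the bound $F-1$ is vacuous whenever the text has at most one nat of entropy per token. Theorem~\ref{thm:main} is the sharp multiplicative counterpart of these results, and it requires a different representation.

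\textbf{Complexity.} Coban, Shkel and Telatar~\cite{coban} proved that deciding whether $\Rcap=H(X|Q)$ is NP-complete. Theorem~\ref{thm:hard} gives hardness of approximation. Its proof views a sampler as an orientation of a graph, as in the minimum entropy orientation problem~\cite{cardinal}.

% ============================================================
\section{Problem Statement}\label{sec:problem}

\paragraph{Notation.} Logarithms are natural. The vocabulary is $\calX=[1:N]$, and $\Delta_\calX$ is its probability simplex. We write $\delta_y$ for a point mass and put $\beta=1-\kappa=1/(2\log2)$. Integrals without limits are over $[0,1]$. For a random variable $Z\ge0$, let $\Ent(Z)=\E[Z\log Z]-\E Z\log\E Z$. For a function $f\ge0$ on $[0,1]$, $\Ent(f)$ means $\Ent(f(U))$ with $U$ uniform.

\paragraph{Samplers and capacity.} A \emph{source} is a law $P$ on $\Delta_\calX$. A \emph{sampler} consists of a random variable $W$ and a map $x(w,q)$ such that $x(W,q)\sim q$ for every $q\in\Delta_\calX$. Its \emph{rate} on $P$ is $I(W;X)$, where $Q\sim P$ is independent of $W$ and $X=x(W,Q)$. Let $\Rcap(P)$ be the supremum of the rates of all samplers. By~\cite[Thm.~4.1]{arcmark}, this is the watermarking capacity when the next-token distributions are i.i.d.\ with law $P$.

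When $Q$ is uniform on a uniformly random pair of tokens, \cite[Cor.~4.2]{arcmark} gives the capacity
\begin{equation}\label{eq:CN}
C_N=\log N+\sum_{j=1}^{N-1}\frac{j}{\binom N2}\log\frac{j}{\binom N2}
\ \xrightarrow[N\to\infty]{}\ \int 2u\log(2u)\,du=\kappa\log2 .
\end{equation}

\paragraph{The closed form.} Let $g_x(v)=\Pr(Q(x)>v)$ and $\pi_x=\int g_x=\Pr(X=x)$. Define
\begin{equation}\label{eq:F}
F(P)=\sum_{x}\Ent(g_x)=H(X)+\sum_x\int g_x(v)\log g_x(v)\,dv .
\end{equation}
The difference $H(X)-F(P)$ is the functional information of~\cite{hill,flamich}. If $\xi$ is an independent uniform variable, then $(X,\xi Q(X))$ has density $g_x(v)$. Hence $F(P)$ is minus the differential entropy of $\xi Q(X)$ given $X$. It depends only on the joint law of an ordinary sampled token and its probability.

\paragraph{Codes.} A \emph{contextual source} assigns a source $P_{x_{1:i-1}}$ to every prefix. The message $M$ is uniform on $\{0,1\}^k$ and independent of a shared key $K$. At step $i$, given $M$, $K$, the watermarker's private randomness and the whole past, the prediction $Q_i$ has law $P_i:=P_{X_{1:i-1}}$. The watermarker chooses $X_i$ from $M$, $K$, its private randomness and $Q_{1:i}$. In particular, it may use feedback. It must be distortion-free:
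\begin{equation}\label{eq:df}
\Pr(X_i=x\mid M,X_{1:i-1},Q_{1:i})=Q_i(x).
\end{equation}
The decoder knows the contextual source and estimates $M$ from $(K,X_{1:n})$, with error probability $P_e$. A watermarker is \emph{oblivious} if its rule does not depend on the contextual source. The model of~\cite{arcmark} is the case in which all the $P_i$ are equal.

% ============================================================
\section{\knee: An Oblivious Distortion-Free Watermark}\label{sec:scheme}

For $0<y<1$, let $\psi_y:[0,1]\to[0,1]$ be the piecewise linear function through
\[
(0,0),\qquad(1-y,\,y),\qquad(1,1).
\]
The middle point is the knee. We have $\int\psi_y=y$ and $\psi_y^{-1}=\psi_{1-y}$. The function is convex for $y\le\frac12$ and concave for $y\ge\frac12$. We set $\psi_1\equiv1$.

We also need one distribution on $[0,\frac12]$. Let
\begin{equation}\label{eq:rho}
\sigma(t)=\sum_{j\ge0}\frac{t^j}{j+2},\qquad
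\rho(t)=\frac12+\frac1{\sigma(t)}\sum_{j\ge0}\frac{t^j}{(j+2)(j+3)},\qquad
\Lambda(t)=\frac{\beta}{\rho(t)} .
\end{equation}
The function $\rho-\frac12$ averages the decreasing sequence $1/(j+3)$ with weights proportional to $t^j/(j+2)$, so $\rho$ is decreasing. Summing the series gives
\begin{equation}\label{eq:values}
\sigma(\tfrac12)=4\log2-2,\qquad \rho(0)=\tfrac56,\qquad \rho(\tfrac12)=\frac{1-\log2}{2\log2-1}.
\end{equation}
Thus $\Lambda$ increases on $[0,\frac12]$ from $\Lambda_0:=6\beta/5\approx0.866$ to about $0.908$. Let $T$ satisfy $\Pr(T\le t)=\Lambda(t)$ for $0\le t<\frac12$, with the remaining mass at $\frac12$.

\knee has three stages.

\paragraph{Message encoding:} The key at step $i$ consists of a copy $T_i$ of $T$, a uniform $S_{i,x}\in[0,1)$ for each token, and a uniform $G_i\in[0,1)^k$. All of these are independent. The message $m$ is encoded as
\begin{equation}\label{eq:code}
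U^m_{i,x}=(S_{i,x}+m\cdot G_i)\bmod1 .
\end{equation}

\paragraph{Message embedding:} The watermarker applies the following sampler to $q=Q_i$ and $W=(T,(U_x)_x)=(T_i,(U^m_{i,x})_x)$. Tokens of probability zero are ignored, and a token of probability one is output at once.
\begin{enumerate}[leftmargin=*]
\item If $\max_xq(x)\le\frac12$, output $\arg\max_xU_x^{1/q(x)}$.
\item Otherwise there is a \emph{leader} $x^*$ with $q(x^*)=1-\eps>\frac12$. Compute
\[
V=\max_{x\ne x^*}U_x^{\eps/q(x)},\qquad \beps=\max\{\eps,T\},
\]
and call the maximizing token the \emph{challenger}. Output the challenger if
\begin{equation}\label{eq:duel}
U_{x^*}<\frac{\eps}{\beps}\,\psi_{\beps}(V),
\end{equation}
and output the leader otherwise.
\end{enumerate}
This takes $O(N)$ operations. Recall the Gumbel-max property: for a probability vector $p$, the maximum of the $U_x^{1/p(x)}$ is uniform and is independent of the maximizer, which has law $p$. Hence \eqref{eq:duel} has probability $\eps$ and is independent of the challenger's identity. The output therefore has law $q$, and \eqref{eq:df} holds.

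\paragraph{Message decoding:} For $t\in[0,\frac12]$ and $\eps\in(0,\frac12]$, with $\beps=\max\{\eps,t\}$, define
\begin{equation}\label{eq:a}
a^t_\eps(u)=\frac\eps\beps\,\psi_\beps(u),\qquad
a^t_{1-\eps}(u)=\psi_{1-\beps}\Big(\min\Big\{1,\frac{\beps u}{\eps}\Big\}\Big),\qquad
a_0^t\equiv0,\qquad a_1^t\equiv1 .
\end{equation}
Both formulas give $a^t_{1/2}(u)=u$. Each $a_y^t$ is nondecreasing and has integral $y$. The \emph{score} associated with a source $P$ is
\begin{equation}\label{eq:score}
\lambda_P(x,t,u)=\frac1{\pi_x}\,\E\big[a^t_{Q(x)}(u)\big].
\end{equation}
It has integral one in $u$. The decoder outputs a message $m$ that maximizes $\prod_i\lambda_{P_i}(X_i,T_i,U^m_{i,X_i})$.

\paragraph{Why this rule:} A source can make any one token the only useful carrier of information. An oblivious sampler must therefore let \emph{every} token reveal a fixed share of its own term in \eqref{eq:F}. Under Gumbel-max, a confident leader loses mainly when a rival has an exceptional key, so the leader's appearance says little about its own key. Rule \eqref{eq:duel} lets either side cause an upset. With $T=0$, a very confident leader keeps a share of $\frac14$, slightly less than $\kappa$. Raising $T$ moves information from the challenger to the leader. The law of $T$ is chosen so that a leader of any fixed probability keeps a share of exactly $\kappa$ (Claim~\ref{cl:point}). The main work is to show that enough remains for the other tokens, and that the bound survives when a token plays both roles with varying probabilities.

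% ============================================================
\section{Capacity of Arbitrary Sources}\label{sec:cap}

\textbf{Assumptions.} We place no condition on the vocabulary size or on the support, symmetry or entropy of the source. Let $\Rknee(P)$ be the rate of the sampler of Section~\ref{sec:scheme}. Our main result is proved in Appendices~\ref{app:main} and~\ref{app:ineq}.

\begin{theorem}\label{thm:main}
For every source $P$,
\begin{equation}\label{eq:main}
\kappa\,F(P)\ \le\ \Rknee(P)\ \le\ \Rcap(P)\ \le\ F(P).
\end{equation}
Neither constant in $\kappa F\le\Rcap\le F$ can be improved. In addition, $\Rknee(P)\ge F(P)-\log24$.
\end{theorem}

Thus the laws of the individual coordinates $Q(x)$ determine the capacity up to the factor $1/\kappa<3.59$, however the coordinates depend on each other. By the last assertion, the fraction of capacity that \knee achieves tends to one as the capacity grows.

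The next theorem, proved in Appendix~\ref{app:finite}, turns the rate guarantee into a statement about exact message recovery. It does not require i.i.d.\ predictions.

\begin{theorem}\label{thm:finite}
Fix a contextual source and let $\mathsf C_n=\sum_{i=1}^n\Rcap(P_i)$. By \eqref{eq:df}, the law of $\mathsf C_n$ is the same for all watermarkers.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every code, including one designed for this source, satisfies $(1-P_e)\,k\log2\le\E\,\mathsf C_n+\log2$.
\item For every $\eta\in(0,1)$ and every message, the error probability of \knee is at most
\[
2\eta+\Pr\Big(\kappa\,\mathsf C_n<k\log2+\log\tfrac1\eta+(2+\log N)\sqrt{n/\eta}\Big).
\]
\end{enumerate}
\end{theorem}

No oblivious watermarker does better. The proof is in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:opt}
Let $N$ be even.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every sampler has rate at most $C_N+4/N$ on some source of capacity $\log2$.
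\item For every oblivious watermarker of length $n$, there is a contextual source on which every decoder has
\[
(1-P_e)\,k\log2\le n\,(C_N+4/N)+\log2,
\]
while a watermarker that knows this source conveys $n$ bits without error.
\end{enumerate}
\end{theorem}

Combining part (a) with \eqref{eq:CN} and \eqref{eq:main}, and discarding one token when $N$ is odd, answers Q2.

\begin{corollary}\label{cor:ratio}
$\displaystyle\lim_{N\to\infty}\ \sup_{\text{samplers}}\ \inf_{P:\,\Rcap(P)>0}\ \frac{I(W;X)}{\Rcap(P)}=1-\frac1{2\log2}$.
\end{corollary}

The guarantee also covers random substitutions of unknown strength. Suppose that the token is replaced by another one, and that the decision to replace it and the replacement are jointly independent of $(W,X)$ given $Q$. For every sampler, this has the same effect as changing the source so that $Q$ is sometimes a point mass. Hence the mutual information between $W$ and the \emph{received} token is at least $\kappa$ times as large under \knee as under a sampler tuned to both the source and the attack.

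The special treatment of the leader cannot be omitted, as we show in Appendix~\ref{app:gumbel}.

\begin{proposition}\label{prop:gumbel}
There are sources on $N$ tokens on which the Gumbel-max sampler $X=\arg\max_xU_x^{1/q(x)}$ achieves only an $O(1/N)$ fraction of the capacity.
\end{proposition}

Finally, one could hope to replace $F$ by a tractable expression that is nearly exact. The following theorem, proved in Appendix~\ref{app:hard}, excludes this unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
There is an $\eps_0>0$ such that approximating $\Rcap(P)$ within a factor $1-\eps_0$ is NP-hard. This holds when $P$ is given as a finite list with rational weights and every listed distribution is uniform on one or two tokens.
\end{theorem}

% ============================================================
\section{Conclusion}

The pair source of~\cite{arcmark} is asymptotically the source whose capacity is the smallest fraction of $F$. The same fraction is the most that a watermarker can guarantee without knowing the source, and an explicit sampler guarantees it. It remains open to find the best fraction achievable in polynomial time when the source is known.

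\textbf{Broader Impact.} A provider must fix its sampler before it knows how the text will be edited or what an auditor will know. Our results bound the cost of that commitment. As with any multi-bit watermark, better attribution also makes it easier to track users.

\textbf{Limitations.} Only the watermarker is oblivious. The decoder needs the law of each coordinate $Q(x)$, and, as in \arcmark, it searches over all messages. We assume fresh key material at every step and do not treat insertions or deletions. The constant $\kappa$ is a worst-case guarantee. We report no experiments and do not claim that \knee outperforms existing samplers on typical text.

% ============================================================
\begin{thebibliography}{99}\small
\bibitem{arcmark} A.~Gilani, S.~Vithana, C.~X. Long, O.~Kosut, L.~Sankar, and F.~P. Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.
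\bibitem{aaronson} S.~Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
\bibitem{kuditipudi} R.~Kuditipudi, J.~Thickstun, T.~Hashimoto, and P.~Liang. Robust distortion-free watermarks for language models. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{heavywater} D.~Tsur et al. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. arXiv:2506.06409, 2025.
\bibitem{lattimore} T.~Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
\bibitem{covert} S.~Guo, T.~Kann, T.~Baluta, and M.~R. Bloch. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709, 2026.
\bibitem{feedback} S.~Guo, S.~Vithana, A.~Gilani, L.~Sankar, O.~Kosut, and F.~P. Calmon. Feedback coding enables inference-time covert agentic communication. arXiv:2609.24994, 2026.
\bibitem{forensics} X.~Li, Z.~Gao, X.~Feng, J.~Jiang, Y.~Sui, and J.~Hu. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003, 2026.
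\bibitem{certmark} P.~Batorski, P.~Spurek, and P.~Swoboda. CertMark: Distortion-free multi-bit watermarking with certified decoding. arXiv:2609.33332, 2026.
\bibitem{zamani} A.~Zamani, T.~J. Oechtering, and M.~Skoglund. On the privacy-utility trade-off with and without direct access to the private data. \emph{IEEE Trans. Inf. Theory}, 70(3):2177--2200, 2024.
\bibitem{sfrl} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64(11):6967--6978, 2018.
\bibitem{hill} S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.
\bibitem{li} C.~T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.
\bibitem{flamich} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.
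\bibitem{coban} S.~E. Coban, Y.~Y. Shkel, and E.~Telatar. Structure and complexity of perfect functional representations. arXiv:2611.25094, 2026.
\bibitem{cardinal} J.~Cardinal, S.~Fiorini, and G.~Joret. Minimum entropy orientations. \emph{Oper. Res. Lett.}, 36(6):680--683, 2008.
\bibitem{mn} I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.}, 16(3):671--677, 1979.
\bibitem{border} K.~C. Border. Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59(4):1175--1187, 1991.
\bibitem{bk} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{Proc. ICALP}, pages 200--209, 1999.
\end{thebibliography}

% ============================================================
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use four standard facts. Say that $f$ \emph{crosses upward} if $\int f=0$ and, for some $u_0$, we have $f\le0$ on $(0,u_0)$ and $f\ge0$ on $(u_0,1)$.
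\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $f$ crosses upward and $\varphi$ is nondecreasing, then $\int\varphi f\ge0$.
\item Let $f\ge0$ be bounded and nondecreasing. Suppose that $Z\ge0$, $\E Z=\int f$, and $\E[Z\one_{\mathcal A}]\le\int_{1-\Pr(\mathcal A)}^1f$ for every event $\mathcal A$ determined by $Z$. Then $\Ent(Z)\le\Ent(f)$. Indeed, $\mathcal A=\{Z>c\}$ gives $\E(Z-c)_+\le\int(f-c)_+$ for every $c$, so $f$ dominates $Z$ in the convex order.
\item $\frac{d}{ds}\Ent(f+sh)=\int h\log\frac{f+sh}{\int(f+sh)}$, and $\Ent(Z)\le\Var(Z)/\E Z$.
\item If $\lambda(w,x)\ge0$ has mean at most one under $P_W\times P_X$, then $I(W;X)\ge\E\log\lambda(W,X)$.
\end{enumerate}

\emph{Converse:} We recall the proof of the known bound $\Rcap\le F$. For any sampler, put $p_x(W)=\Pr(X=x|W)$, so that
\begin{equation}\label{eq:Isum}
I(W;X)=\sum_x\Ent(p_x(W)).
\end{equation}
If the event $\mathcal A$ is determined by $W$, conditioning on $Q$ gives
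\[
\E[p_x(W)\one_{\mathcal A}]\le\E\min\{Q(x),\Pr(\mathcal A)\}=\int_0^{\Pr(\mathcal A)}g_x .
\]
Now apply (F2) with $f(u)=g_x(1-u)$.

\emph{Sharpness:} For the pair source, $g_x=\frac2N\one_{[0,1/2)}$, so $F=\log2$ and $\Rcap/F\to\kappa$ by \eqref{eq:CN}. If $Q$ is a fixed distribution $q$, then $\Rcap=F=H(q)$.

\emph{Achievability:} We first compare $a^t_y$ with the probability that a token is selected given its own key. The latter is the analogue of a reduced form in auction theory~\cite{border}.

\begin{lemma}\label{lem:dom}
Under \knee, for all $q,x,t$ and every nondecreasing $\varphi$ that is bounded above,
\[
\E\big[\varphi(U_x)\one_{\{X=x\}}\mid Q=q,\,T=t\big]\ge\int\varphi\,a^t_{q(x)} .
\]
\end{lemma}

\begin{proof}
Let $y=q(x)$. The cases $y\in\{0,1\}$ are trivial. If $x$ is a leader, then \eqref{eq:duel} and $\psi_\beps^{-1}=\psi_{1-\beps}$ show that it is selected with probability $a^t_y(u)$ given $U_x=u$. Equality holds in this case.

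Let $0<y\le\frac12$. If there is a leader, then given $X=x$ we have $U_x=V^{y/\eps}$, where $V$ has density $\psi_\beps/\beps$. If there is no leader, the same description holds with $\eps=\beps=\frac12$, because the square root of a uniform variable has density $2v$.

Put $\bar y=\max\{y,t\}$ and $\gamma=\beps/\bar y$. Then $1\le\gamma\le\eps/y$, so $U_x\ge V^{1/\gamma}$. The variable $V^{1/\gamma}$ has density $f/\bar y$, where $f(u)=u^{\gamma-1}\psi_\beps(u^\gamma)$. Since $a^t_y/y=\psi_{\bar y}/\bar y$, it suffices by (F1) to show that $f-\psi_{\bar y}$ crosses upward.

On $(0,1-\bar y]$, the ratio $\psi_{\bar y}(u)/u$ is constant, while $f(u)/u=u^{2\gamma-2}\,\psi_\beps(u^\gamma)/u^\gamma$ is nondecreasing. For $u\in[1-\bar y,1]$, let $\tau=1/\beps-1\ge1$. Convexity gives $\psi_\beps(v)\ge1-\tau(1-v)$. By Bernoulli's inequality,
\begin{align*}
f(u)&\ge u^{2\gamma-1}-(\tau-1)u^{\gamma-1}(1-u^\gamma)\\
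&\ge1-\big(2\gamma-1+(\tau-1)\gamma\big)(1-u)
=1-\big(1/\bar y-1\big)(1-u)=\psi_{\bar y}(u).\qedhere
\end{align*}
\end{proof}

For a finite measure $\mu$ on $[0,1]$, define
\[
A^t_\mu=\int a^t_y\,d\mu(y),\qquad g_\mu(v)=\mu((v,1]),\qquad
\Gamma(\mu)=\E\Ent(A^T_\mu)-\kappa\Ent(g_\mu),
\]
where the expectation is over $T$. The following inequality is the core of the paper. It is proved in Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
$\Gamma(\mu)\ge0$ for every finite measure $\mu$ on $[0,1]$.
\end{lemma}

Let $\mu_x$ be the law of $Q(x)$. Then $g_{\mu_x}=g_x$, and $\lambda_P(x,t,\cdot)=A^t_{\mu_x}/\pi_x$ is nondecreasing with integral one. Applying (F4), Lemma~\ref{lem:dom} and Lemma~\ref{lem:ineq} in turn,
\begin{equation}\label{eq:chain}
\Rknee(P)\ge\E\log\lambda_P(X,T,U_X)\ge\sum_x\E\Ent(A^T_{\mu_x})\ge\kappa F(P).
\end{equation}

\emph{Additive bound:} Let $Y=Q(X)$ and $Z=-(\log U_X)/Y$. Given a $q$ with no leader, $Z$ has mean one. Given a $q$ with a leader, the leader contributes at most $1$ to the mean of $Z$, because its selection probability is nondecreasing in its key. The challenger contributes $\int(-\log v)\psi_\beps(v)/\beps\,dv$, which is at most $\frac12$ because $\psi_\beps(v)/\beps-2v$ crosses upward. Thus $\E Z\le c:=\frac32$.

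Let $\omega(s)=c/(c+s)^2$, with $\omega(\infty)=0$, and let $f_x(s)=\E[\omega(s/Q(x))]/\pi_x$. Then $\int_0^\infty f_x=1$, so $\int f_x(-\log u)\,du\le1$. Since $\omega$ decreases, $f_x(s)\ge\omega(s/v)g_x(v)/\pi_x$ for every $v\in(0,1)$. Take $v=\xi Y$ with $\xi$ independent and uniform, and recall that $(X,\xi Y)$ has density $g_x(v)$. By (F4) and Jensen's inequality,
\begin{align*}
\Rknee(P)&\ge\E\log f_X(YZ)\ge F(P)+\E\log\omega(Z/\xi)\\
&\ge F(P)+\log c-2\int\log(c+c/v)\,dv=F(P)-\log24 .\tag*{$\square$}
\end{align*}

% ============================================================
\section{Proof of Lemma~\ref{lem:ineq}}\label{app:ineq}

Mass at $0$ plays no role. For $u>0$, the value $a^t_y(u)$ is continuous in $y$. By rounding $y$ to a fine grid and using bounded convergence, we may assume that $\mu$ has finite support in $(0,1]$. Note that $\Gamma(c\mu)=c\Gamma(\mu)$ for $c>0$. Since $\log2<0.7$, we also have
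\begin{equation}\label{eq:margin}
\Lambda_0/3-\kappa=\tfrac75\beta-1>0 .
\end{equation}
We treat probabilities above $\frac12$, then probabilities below $\frac12$, and then combine the two.

\subsection{Probabilities above one half}

For $y\in[\frac12,1)$, let $L_t(y)=-\int a^t_y\log a^t_y$. Define $\ell(\eps)=L_0(1-\eps)/\eps$. A change of variable in \eqref{eq:a} gives
\begin{equation}\label{eq:Lt}
L_t(1-\eps)=\eps\,\ell(\max\{\eps,t\}).
\end{equation}

\begin{claim}\label{cl:point}
For $y=1-\eps\in[\frac12,1)$, we have $\E L_T(y)=-\beta y\log y$, and $L_t(y)\le y\eps$ for all $t$.
\end{claim}

\begin{proof}
The function $b=1-\psi_y$ falls linearly from $1$ to $\eps$ on $[0,\eps]$, and from $\eps$ to $0$ on $[\eps,1]$. Hence
\begin{equation}\label{eq:moments}
\int b^j=\frac{\eps}{j+1}\Big(\eps^{j-1}+\sum_{i=0}^{j-1}\eps^i\Big),\qquad j\ge1 .
\end{equation}
We insert this into $-(1-b)\log(1-b)=b-\sum_{j\ge2}\frac{b^j}{j(j-1)}$ and use $\sum_{j>i}\frac1{(j-1)j(j+1)}=\frac1{2i(i+1)}$ for $i\ge1$. This gives
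\[
\ell(\eps)=\frac34-\sum_{i\ge1}\frac{\eps^i}{i(i+1)}\Big(\frac12+\frac1{i+2}\Big),
\qquad\text{so that}\qquad \ell'=-\sigma\rho .
\]
Also $\ell(\frac12)=-2\int u\log u\,du=\frac12$. By \eqref{eq:values}, $0<\sigma\rho<1$ on $[0,\frac12]$. So $\ell$ decreases and $\ell(\eps)\le1-\eps$, which proves the second assertion.

The function $h(\eps)=-(1-\eps)\log(1-\eps)/\eps=1-\sum_{i\ge1}\frac{\eps^i}{i(i+1)}$ has $h'=-\sigma$ and $\beta h(\frac12)=\frac12$. Since $\Lambda\rho=\beta$,
\[
\E\,\ell(\max\{\eps,T\})=\frac12+\int_\eps^{1/2}\Lambda\sigma\rho
=\frac12+\beta\big(h(\eps)-h(\tfrac12)\big)=\beta h(\eps).
\]
Multiplying by $\eps$ proves the first assertion.
\end{proof}

\begin{claim}\label{cl:compare}
Let $y=1-\eps\in[\frac12,1)$ and $b=1-\psi_y$. Let $\nu$ be a probability measure on $[y,1]$ with mean $1-\theta\eps$, so that $\theta\in[0,1]$. Then
\begin{align}
\int\psi_y\log A^0_\nu&\ge\int\psi_y\log(1-\theta b),\label{eq:cmp0}\\
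\int a^t_y\log A^t_\nu&\ge-\theta L_t(y)\qquad\text{for all }t\in[0,\tfrac12].\label{eq:cmpt}
\end{align}
\end{claim}

\begin{proof}
Let $z=1-\eps'\in[y,1]$. We need two properties of $\psi_z$.

First, $\psi_z/\psi_y$ is nonincreasing. On $(0,\eps]$ this holds because $\psi_y(u)/u$ is constant and $\psi_z$ is concave and nonnegative. On $[\eps,1]$ the ratio is $\frac{1-(\eps'/z)(1-u)}{1-(\eps/y)(1-u)}$, and $\eps'/z\le\eps/y$. It follows that $\psi_y/A^0_\nu$ is nondecreasing.

Second, $\psi_z-(1-\frac{\eps'}\eps b)$ crosses upward. It vanishes if $\eps'=0$. Otherwise, since $1-\psi_{1-\eps}(u)=\psi_\eps(1-u)$, it equals
\[
\eps'\Big(\frac{\psi_\eps(v)}\eps-\frac{\psi_{\eps'}(v)}{\eps'}\Big),\qquad v=1-u .
\]
For $u\ge\eps'$ this is nonnegative, because $\psi_\eps(v)/\eps\ge v/y\ge v/z=\psi_{\eps'}(v)/\eps'$. For $u\le\eps'$ it is affine. Its integral is zero, so it crosses upward.

The average of these functions under $\nu$ is $A^0_\nu-(1-\theta b)$. Using $\log s\ge1-1/s$ and then (F1) for each $z$,
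\[
\int\psi_y\log\frac{A^0_\nu}{1-\theta b}\ge\int\frac{\psi_y}{A^0_\nu}\big(A^0_\nu-(1-\theta b)\big)\ge0 .
\]
This is \eqref{eq:cmp0}. Since $\log(1-\theta b)\ge\theta\log(1-b)$, it also proves \eqref{eq:cmpt} for $t=0$.

For general $t$, the left side of \eqref{eq:cmpt} is concave in $\nu$ and the right side is linear. We may therefore take $\nu=\delta_z$, so that $\theta=\eps'/\eps$, and we may assume $\eps'>0$. Let $\beps=\max\{\eps,t\}$, $\beps'=\max\{\eps',t\}$, $s=\eps/\beps$ and $s'=\eps'/\beps'$. Then $\beps'\le\beps$ and $s'\le s$. We substitute $u=s'v$, use monotonicity of $\psi_{1-\beps}$, and apply the case $t=0$:
\begin{align*}
-\int a^t_y\log a^t_z&=-s'\int\psi_{1-\beps}(s'v/s)\log\psi_{1-\beps'}(v)\,dv
\le-s'\int\psi_{1-\beps}\log\psi_{1-\beps'}\\
&\le s'\,\frac{\beps'}{\beps}\,L_0(1-\beps)=\eps'\ell(\beps)=\theta L_t(y).\qedhere
\end{align*}
\end{proof}

\begin{claim}\label{cl:top}
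If $y\in[\frac12,1)$ and $\mu$ is supported on $[y,1]$, then $s\mapsto\Gamma(\mu+s\delta_y)$ is nondecreasing on $[0,\infty)$. Consequently, $\Gamma(\mu)\ge0$ for every $\mu$ supported on $[\frac12,1]$.
\end{claim}

\begin{proof}
For $s>0$, normalize $\mu+s\delta_y$ to a probability measure $\nu$, and use the notation of Claim~\ref{cl:compare}. Since $g_\nu=1$ on $[0,y)$, (F3) gives
\[
\frac d{ds}\Gamma(\mu+s\delta_y)=\E\int a^T_y\log A^T_\nu-\beta y\log(1-\theta\eps).
\]
We apply \eqref{eq:cmp0} when $T=0$ and \eqref{eq:cmpt} when $T>0$. With $L_+=\E[L_T(y)\one_{\{T>0\}}]$, the derivative is at least
\[
\Phi(\theta):=\Lambda_0\int\psi_y\log(1-\theta b)-\theta L_+-\beta y\log(1-\theta\eps).
\]
Claim~\ref{cl:point} says that $\Phi(1)=0$. Expanding the logarithms,
\[
\Phi(\theta)=-\theta L_++\sum_{j\ge1}\frac{y\eps^j}{j}\,c_j\,\theta^j,\qquad
c_j=\beta-\Lambda_0\int\frac{\psi_y}{y}\Big(\frac b\eps\Big)^j .
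\]
The series converges absolutely on $[0,1]$. By \eqref{eq:moments}, $\int\psi_yb=\frac23y\eps$. By Claim~\ref{cl:point}, $0\le L_+\le(1-\Lambda_0)y\eps$. So the coefficient of $\theta$ in $\Phi$ is at least
\[
y\eps\big(\beta-\tfrac23\Lambda_0-(1-\Lambda_0)\big)=y\eps\,(\Lambda_0/3-\kappa),
\]
which is positive by \eqref{eq:margin}. In particular $c_1>0$. The sequence $(c_j)$ is concave, so once it is negative it stays negative. Hence, for some $J$, the coefficients of $\Phi$ are nonnegative up to degree $J$ and negative afterwards. It follows that $\Phi(\theta)\ge\theta^J\Phi(1)=0$.

For the last assertion, start from $\Gamma(c\delta_1)=0$ and add the remaining atoms of $\mu$ in decreasing order of position.
\end{proof}

\subsection{Probabilities below one half}

For $s\ge-1$, let $\phi(s)=(1+s)\log(1+s)-s$ and $\bar\phi(s)=\int\phi(rs)\,dr$. For $f\in\{\phi,\bar\phi\}$ and $s\le s'$, let
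\[
B_f(s,s')=f(s)-f(s')-f'(s')(s-s')=\int_s^{s'}(v-s)f''(v)\,dv .
\]

\begin{claim}\label{cl:breg}
If $0<t<\frac12$, $-1\le s\le s'$ and $ts'+(1-t)s\ge0$, then $\Lambda(t)B_{\bar\phi}(s,s')\ge\kappa B_\phi(s,s')$.
\end{claim}

\begin{proof}
Assume $s<s'$. Put $c=\kappa/\Lambda(t)=(2\log2-1)\rho(t)$. By \eqref{eq:margin}, $c<\frac13$. The ratio $B_{\bar\phi}/B_\phi$ is the average of the increasing function
\[
\frac{\bar\phi''(v)}{\phi''(v)}=\int\frac{r^2(1+v)}{1+rv}\,dr
\]
with weight $(v-s)\phi''(v)$ on $[s,s']$. Increasing $s$ or $s'$ shifts this weight to the right in the likelihood ratio order, so the ratio is nondecreasing in both arguments. If $s\ge0$, the ratio is at least $\frac13$ and we are done.

Otherwise write $s=-\theta$ with $\theta\in(0,1]$, and let $\tau=(1-t)/t$. The hypothesis gives $s'\ge\tau\theta$, so we may assume $s'=\tau\theta$. Let
\[
D(\theta)=B_\phi(-\theta,\tau\theta)=(1-\theta)\log\frac{1-\theta}{1+\tau\theta}+(1+\tau)\theta .
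\]
Then $B_{\bar\phi}(-\theta,\tau\theta)=\int D(r\theta)\,dr$. We must therefore show that
\[
\Psi(\theta):=\int_0^\theta D-c\,\theta D(\theta)\ge0\qquad\text{on }[0,1].
\]

\emph{Reduction to $\theta=1$.} Since $D(0)=D'(0)=0$, we have $\Psi(0)=\Psi'(0)=\Psi''(0)=0$. Moreover,
\[
\Psi'''=D''\Big(1-3c-c\,\theta\,\frac{D'''}{D''}\Big),\qquad
D''=\frac1{1-\theta}+\frac\tau{1+\tau\theta}+\frac{\tau(1+\tau)}{(1+\tau\theta)^2}.
\]
As a sum of log-convex functions, $D''$ is log-convex, so $D'''/D''$ is nondecreasing. Thus $\theta D'''/D''$ is increasing wherever it is positive. Hence $\Psi'''$ starts positive and changes sign at most once. Integrating from $0$ shows the same for $\Psi''$ and then for $\Psi'$. So $\Psi\ge\min\{\Psi(0),\Psi(1)\}$, and it suffices to prove $\Psi(1)\ge0$.

\emph{The case $\theta=1$.} We have $D(1)=1/t$ and $\int(1-\theta)\log(1-\theta)\,d\theta=-\frac14$. Integration by parts and the substitution $w=1-\theta$ give
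\[
\int(1-\theta)\log(1+\tau\theta)\,d\theta=\frac{1-t}2\int\frac{w^2\,dw}{1-(1-t)w}=\frac{\sigma(1-t)}2-\frac14 .
\]
Therefore $\Psi(1)\ge0$ is equivalent to
\begin{equation}\label{eq:last}
\chi(t):=\frac{1-t\,\sigma(1-t)}2=\frac12\sum_{j\ge0}\frac{(1-t)^j}{(j+1)(j+2)}\ \ge\ (2\log2-1)\rho(t).
\end{equation}
By \eqref{eq:values}, both sides equal $1-\log2$ at $t=\frac12$. We compare their derivatives on $(0,\frac12]$. The terms $j=1,2$ give $-\chi'\ge\frac12(\frac16+\frac1{12})=\frac18$. On the other side,
\[
\rho=\frac56-\frac\zeta\sigma,\qquad \zeta(t)=\sum_{j\ge1}\frac{j\,t^j}{3(j+2)(j+3)} .
\]
Every integer $j\ge1$ satisfies $\frac j{(j+2)(j+3)}\le\frac1{10}$. Since $\sigma\ge\frac12$ and $\sigma'\ge0$,
\[
-\rho'\le2\zeta'\le\frac1{15}\sum_{j\ge1}jt^{j-1}\le\frac4{15}.
\]
Finally, $(2\log2-1)\cdot\frac4{15}<\frac25\cdot\frac4{15}<\frac18$. So the left side of \eqref{eq:last} minus the right side is decreasing in $t$ and vanishes at $\frac12$. This proves \eqref{eq:last}.
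\end{proof}

For $t\in[0,\frac12]$, let $\mu_t$ be obtained from $\mu$ by moving each atom at $y<t$ to $t$ and multiplying its mass by $y/t$.

\begin{claim}\label{cl:rare}
If $\mu$ is supported on $(0,\frac12]\cup\{1\}$, then $\Gamma(\mu)\ge\Gamma(\mu_{1/2})$.
\end{claim}

\begin{proof}
Let $g=g_\mu$, and scale $\mu$ so that $\int g=1$. The function $g_{\mu_t}$ is obtained from $g$ by replacing it on $[0,t)$ with its average over that interval. Put
\[
\mathcal F(t)=\int\phi(g_{\mu_t}-1)=\Ent(g_{\mu_t}),\qquad
\bar{\mathcal F}(t)=\int\bar\phi(g_{\mu_t}-1).
\]

By \eqref{eq:a}, $A^t_\mu=\int\psi_y\,d\mu_t(y)$. We bound its entropy using the fact that comonotone sums are largest in the convex order~\cite{mn}. Let $\xi,\xi'$ be independent and uniform, and let
\[
Z_y=y+\xi'\big(\one_{\{\xi<y\}}-y\big).
\]
This variable is uniform on $[y,1]$ with probability $y$, and uniform on $[0,y]$ otherwise. So it has the law of $\psi_y(U)$, and $\E[Z_y\one_{\mathcal A}]\le\int_{1-\Pr(\mathcal A)}^1\psi_y$ for every event $\mathcal A$. Integrating in $y$, we may apply (F2) to $\int Z_y\,d\mu_t(y)=1+\xi'(g_{\mu_t}(\xi)-1)$. This gives
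\[
\Ent(A^t_\mu)\ge\bar{\mathcal F}(t).
\]
Equality holds at $t=\frac12$, because $\mu_{1/2}$ is supported on $\{\frac12,1\}$. For the same reason, $A^t_{\mu_{1/2}}$ does not depend on $t$. Hence $\Gamma(\mu_{1/2})=\bar{\mathcal F}(\frac12)-\kappa\mathcal F(\frac12)$, while $\Gamma(\mu)\ge\E\bar{\mathcal F}(T)-\kappa\mathcal F(0)$. The functions $\mathcal F$ and $\bar{\mathcal F}$ are continuous and piecewise smooth, so
\[
\Gamma(\mu)-\Gamma(\mu_{1/2})\ge\int_0^{1/2}\big(\kappa\mathcal F'(t)-\Lambda(t)\bar{\mathcal F}'(t)\big)\,dt .
\]
Let $s=g(t)-1$ and $s'=\frac1t\int_0^t(g-1)$. Differentiating $\mathcal F(t)=t\phi(s')+\int_t^1\phi(g-1)$ gives $\mathcal F'(t)=-B_\phi(s,s')$. Likewise $\bar{\mathcal F}'(t)=-B_{\bar\phi}(s,s')$. Since $g$ is nonnegative and nonincreasing with integral one, we have $-1\le s\le s'$ and $ts'+(1-t)s\ge0$. By Claim~\ref{cl:breg}, the integrand is nonnegative.
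\end{proof}

\subsection{Combining the two ranges}

Write $\mu=\mu^++\mu^-$, with $\mu^+$ on $[\frac12,1]$ and $\mu^-$ on $(0,\frac12)$. Let $\mu^\circ$ be obtained from $\mu^+$ by replacing each $\delta_{1-\eps}$ with $2\eps\,\delta_{1/2}+(1-2\eps)\delta_1$. This preserves the total mass and the first moment.

Fix $t$, and write $A^+,A^\circ,A^-$ for $A^t_{\mu^+},A^t_{\mu^\circ},A^t_{\mu^-}$. The function $A^+$ is concave and $A^\circ$ is affine. They have equal integrals and agree at $u=1$, so $A^+-A^\circ$ crosses upward. Also, $A^+(u)/u$ is nonincreasing, and $A^-(u)/u$ is nondecreasing because $A^-$ is convex and vanishes at $0$. Hence $A^-/(A^++sA^-)$ is nondecreasing for each $s>0$. By (F3) and (F1),
\begin{align*}
\frac d{ds}\big[\Ent(A^++sA^-)-\Ent(A^\circ+sA^-)\big]
&=\int A^-\log\frac{A^++sA^-}{A^\circ+sA^-}\\
&\ge\int\frac{A^-}{A^++sA^-}\,(A^+-A^\circ)\ \ge\ 0 .
\end{align*}
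Thus the bracket is at least as large at $s=1$ as at $s=0$.

The corresponding difference $\Ent(g_{\mu^+}+sg_{\mu^-})-\Ent(g_{\mu^\circ}+sg_{\mu^-})$ does not depend on $s$. Indeed, $g_{\mu^+}$ and $g_{\mu^\circ}$ have equal integrals and agree on $[0,\frac12)$, while $g_{\mu^-}$ vanishes on $[\frac12,1]$. Averaging over $T$, we obtain
\[
\Gamma(\mu)\ \ge\ \Gamma(\mu^+)+\big[\Gamma(\mu^\circ+\mu^-)-\Gamma(\mu^\circ)\big].
\]
The first term is nonnegative by Claim~\ref{cl:top}. For the second, put $c=2\int y\,d\mu^-(y)$. Claims~\ref{cl:rare} and~\ref{cl:top} give
\[
\Gamma(\mu^\circ+\mu^-)\ge\Gamma(\mu^\circ+c\,\delta_{1/2})\ge\Gamma(\mu^\circ).
\]
Hence $\Gamma(\mu)\ge0$. \qed

% ============================================================
\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\emph{Converse:} We follow the argument of~\cite{arcmark}. Let $W_i$ consist of $M$, $K$, the private randomness and $Q_{1:i-1}$. Given $X_{1:i-1}$, the prediction $Q_i\sim P_i$ is independent of $W_i$. The token $X_i$ is a function of $(W_i,Q_i)$, and by \eqref{eq:df} it has conditional law $Q_i$. Hence
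\[
I(M;X_{1:n}|K)\le\sum_iI(W_i;X_i|X_{1:i-1})\le\E\,\mathsf C_n .
\]
Fano's inequality gives (a).

\emph{Achievability:} Let $m$ be the embedded message. By \eqref{eq:code}, the variables $U^m_{i,x}$ are i.i.d.\ uniform and independent of $G_{1:n}$. So $G_{1:n}$ is independent of the text, the $T_i$ and the $U^m_{i,x}$ jointly. For $m'\ne m$, the shifts $(m'-m)\cdot G_i\bmod1$ are i.i.d.\ uniform. The product score of $m'$ therefore has mean one. By Markov's inequality and a union bound, with probability at least $1-\eta$ every wrong message scores less than $2^k/\eta$.

Now let $\lambda=\lambda_{P_i}(X_i,T_i,U^m_{i,X_i})$, and condition on the steps before $i$. By \eqref{eq:chain}, $\E\log\lambda\ge\kappa\Rcap(P_i)$. Since $\lambda\le1/\pi_{X_i}$, we have $\Pr(\lambda>e^s)\le\min\{1,Ne^{-s}\}$. Lemma~\ref{lem:dom}, applied to $\varphi(u)=-\one_{\{\lambda_{P_i}(x,t,u)<e^{-s}\}}$, gives $\Pr(\lambda<e^{-s})\le e^{-s}$. Integrating the two tails,
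\[
\E(\log\lambda)^2\le(\log N)^2+2\log N+4\le(2+\log N)^2 .
\]
We apply Chebyshev's inequality to the martingale of centered log-scores. With probability at least $1-\eta$, the log-score of $m$ is at least $\kappa\mathsf C_n-(2+\log N)\sqrt{n/\eta}$. Comparing this with $\log(2^k/\eta)$ gives (b). \qed

% ============================================================
\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

For $\mathcal B\subset\calX$ of size $N/2$, let $P_{\mathcal B}$ be the source in which $Q$ is uniform on a uniformly random pair with exactly one token in $\mathcal B$. Then $F(P_{\mathcal B})=\log2$. A fair key bit that selects the side achieves this rate, so $\Rcap(P_{\mathcal B})=\log2$.

\begin{claim}\label{cl:hide}
Let $w$ select one token from each pair. Let $\mathcal B$ be uniformly random, $Q\sim P_{\mathcal B}$, and $X=w(Q)$. Then $H(X|\mathcal B)\ge\log N-C_N-4/N$.
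\end{claim}

\begin{proof}
Unconditionally, $Q$ is uniform over all pairs. Any $j$ tokens together win at most $\sum_{i\le j}(N-i)$ pairs. As in~\cite{arcmark}, the law of $X$ is therefore majorized by $\big((N-i)/\binom N2\big)_{i\le N}$, and so $H(X)\ge\log N-C_N$.

Let $f_x$ be the fraction of the tokens on the side opposite to $x$ that lose to $x$. Then $\Pr(X=x|\mathcal B)=2f_x/N$. The opposite side is a uniform sample of size $N/2$, drawn without replacement from $\calX\setminus\{x\}$. Hence $\Var(f_x)\le2\,\E f_x/N$. By (F3), $I(X;\mathcal B)=\frac2N\sum_x\Ent(f_x)\le4/N$.
\end{proof}

For (a), almost every value of $W$ defines a selection rule $w$. So Claim~\ref{cl:hide} gives $I(W;X|\mathcal B)\le C_N+4/N$, and for some fixed $\mathcal B$ the rate is at most this average.

For (b), draw $\mathcal B_1,\dots,\mathcal B_n$ independently and use $P_{\mathcal B_i}$ at step $i$. Define $W_i$ as in Appendix~\ref{app:finite}. The pair $(\mathcal B_i,Q_i)$ is independent of $W_i$ and the other $\mathcal B_j$ jointly. Since the watermarker is oblivious, $W_i$ determines both $X_{1:i-1}$ and the selection rule at step $i$. Hence
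\[
I(M;X_{1:n}|K,\mathcal B_{1:n})\le n\log N-\sum_iH(X_i|W_i,\mathcal B_i)\le n\,(C_N+4/N).
\]
Fano's inequality gives the stated bound for the error of the optimal decoder averaged over $\mathcal B_{1:n}$, and thus for some fixed $\mathcal B_{1:n}$. A watermarker that knows $\mathcal B_{1:n}$ encrypts $n$ bits with a one-time pad and lets the $i$th encrypted bit select the side at step $i$. This code is distortion-free and has no errors. \qed

% ============================================================
\section{Proof of Proposition~\ref{prop:gumbel}}\label{app:gumbel}

Let $N\ge3$ and $\eps=1/(N-1)$. Draw $j$ uniformly from $[2:N]$. With probability $\eps$ let $Q=(1-\eps)\delta_1+\eps\delta_j$, and otherwise let $Q=\delta_j$. Then $g_1=\eps\one_{[0,1-\eps)}$, so Theorem~\ref{thm:main} gives
\[
\Rcap\ge\kappa\Ent(g_1)=-\kappa\,\eps(1-\eps)\log(1-\eps)=\Omega(\eps^2).
\]

Under Gumbel-max, let $D_j$ indicate that $j$ beats token $1$, and let $\bar D$ be the average of the $D_j$. Then $\E D_j=\eps$. Given $U_1$, the $D_j$ are independent, with mean $1-U_1^{\eps/(1-\eps)}\le\frac\eps{1-\eps}\log\frac1{U_1}$. Hence $\E\bar D^2\le\eps^2+2\eps^2/(1-\eps)^2$. In the notation of \eqref{eq:Isum},
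\[
p_1(W)=\eps(1-\bar D),\qquad p_j(W)=\eps(1-\eps+\eps D_j).
\]
By (F3), $\Ent(p_1(W))=O(\eps^3)$, and each of the other $1/\eps$ terms is $O(\eps^4)$. The rate is therefore $O(\eps^3)$. \qed

% ============================================================
\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result of Berman and Karpinski~\cite{bk}: for some $\eps_1>0$, it is NP-hard to approximate the size of a maximum cut in a $3$-regular graph within a factor $1-\eps_1$.

Take such a graph with vertex set $\calX$, and let $c^*$ be the fraction of its $3N/2$ edges that lie in a maximum cut. Fix a small rational $\alpha>0$. With probability $\alpha$, let $Q$ be uniform on the endpoints of a uniformly random edge. Otherwise let $Q$ be the point mass at a uniformly random vertex.

Each value of $W$ orients every edge toward the selected token. If $x$ has in-degree $d_x$, then $p_x(W)=(1+\alpha\theta_x)/N$, where $\theta_x=\frac23d_x-1\in\{\pm1,\pm\frac13\}$. Since $X$ is uniform,
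\[
I(W;X)=\E\,\frac1N\sum_x\phi(\alpha\theta_x).
\]
For $|s|\le\alpha$ we have $\frac{s^2}{2(1+\alpha)}\le\phi(s)\le\frac{s^2}{2(1-\alpha)}$. A fair choice between any orientation and its reverse is distortion-free, and reversal preserves each $\theta_x^2$. Let $\Theta$ be the maximum of $\frac1N\sum_x\theta_x^2$ over all orientations. Then
\begin{equation}\label{eq:Theta}
\frac{\alpha^2\Theta}{2(1+\alpha)}\le\Rcap\le\frac{\alpha^2\Theta}{2(1-\alpha)} .
\end{equation}

Call a vertex \emph{mixed} if $d_x\in\{1,2\}$. Then $\Theta=1-\frac{8b}{9N}$, where $b$ is the least possible number of mixed vertices. We show that $b$ is also the least possible number of uncut edges.

Given a cut, orient all cut edges toward one fixed side and the other edges arbitrarily. Each uncut edge has the wrong direction for exactly one of its endpoints, and only such endpoints can be mixed. So there are at most as many mixed vertices as uncut edges.

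Conversely, given an orientation, cut between $\{d_x\ge2\}$ and $\{d_x\le1\}$. An edge inside the first set is the only outgoing edge of a vertex with $d_x=2$. An edge inside the second set is the only incoming edge of a vertex with $d_x=1$. So there are at most as many uncut edges as mixed vertices.

Thus $b=\frac{3N}2(1-c^*)$, which gives $c^*=(3\Theta+1)/4$. By \eqref{eq:Theta}, approximating $\Rcap$ within a factor $1-\eps_0$ approximates $c^*$ within a factor $(1-\eps_0)\frac{1-\alpha}{1+\alpha}$. This exceeds $1-\eps_1$ when $\alpha$ and $\eps_0$ are small enough. \qed

\end{document}
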